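# What the Markov Property Is Worth in Off-Policy Risk Assessment

Claude

*Autonomous unpublished manuscript*

## Abstract

Many notions of risk in reinforcement learning are functionals of the CDF of the return, so one accurate CDF estimate controls them all. Huang et al. (2022) gave a doubly robust (DR) estimator of this CDF in Markov decision processes (MDPs), together with a Cramér–Rao bound that it attains. That bound allows the dynamics to depend on past rewards. In this paper, we study how much is gained by using the Markov property, for deterministic target policies in layered MDPs. We construct instances on which DR is exactly efficient for the mean, yet its variance at the median can be divided by $\Omega(H)$, where $H$ is the horizon. On these instances the sup-norm error can be freed of the importance weights altogether. We then show that this sup-norm gain is the largest possible, through lower bounds that hold at *every* MDP. In particular, with on-policy data the Markov property reduces the integrated variance by a factor of at most 9. It reduces the sup-norm error by at most a universal constant, at every instance and every sample size.

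## 1 Introduction

Off-policy risk assessment estimates the CDF $F$ of the return of a *target* policy from episodes of a *behavior* policy. Risks are then computed from the estimate, and its sup-norm error bounds the errors of all Lipschitz risks at once (Huang et al., 2021).

For MDPs, Huang et al. (2022) support this approach with two optimality results. Importance sampling (IS) attains the worst-case rate $\sqrt{\mathbb E_\beta[w_H^2]/n}$, where $w_H$ is the weight of an episode. With an exact model, their DR estimator attains a pointwise Cramér–Rao bound. The first result treats whole episodes as the arms of a bandit. The second adds the accumulated reward to the state and treats the transitions of the enlarged state as free parameters.

In an MDP, however, episodes that meet at a state can exchange their futures. For the mean, the benefit is well understood: cumulative weights are replaced by marginal ones. When these coincide, as they do on-policy, nothing is gained, because exchanging futures preserves the sum of the returns. The exchange does alter the empirical CDF. Risk assessment therefore has a source of variance reduction that mean estimation lacks.

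This paper measures that source. Our contributions are:

1. Instances with equal cumulative and marginal weights on which the Cramér–Rao bound of Huang et al. (2022) is beaten by a factor $\Omega(H)$ at the median, even on-policy and by an unbiased estimator (§4.2).
2. A proof that, on these instances, the sup-norm error falls from order $\sqrt{\mathbb E_\beta[w_H^2]/n}$ to order $1/\sqrt n$ (§4.2).
3. Lower bounds on the integrated and the maximal efficient variance that hold at every MDP, with no dependence on the horizon or the number of states. They show that the gain in item 2 is optimal (§5.1).
4. A finite sample lower bound at every MDP, which the empirical CDF matches on-policy for all $n$ (§5.2). A single Lipschitz risk is already this hard to estimate (§6).

## 2 Related Work

For the expected return, Jiang and Li (2016) derived Cramér–Rao bounds for trees and acyclic graphs. Kallus and Uehara (2020) compared the efficiency bounds with and without the Markov assumption. The Markov bound is attained by a tabular form of marginalized importance sampling (Xie et al., 2019; Yin and Wang, 2020). On-policy, Cheikhi and Russo (2023) characterized the advantage of temporal difference learning over Monte Carlo. It comes from pooling episodes that start in different states.

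For return distributions, Chandak et al. (2021) and Huang et al. (2021, 2022) developed IS and DR estimators. Minimax analyses prove hardness on specially built instances (Rowland et al., 2024; Kaya and Hashemi, 2026). Limit laws and efficiency bounds for model-based estimators appear in Zhang et al. (2023), Cheng et al. (2026) and Bourigault et al. (2026). The last of these also reports empirical gains over complete rollouts. Lemma 4.1 below is a routine calculation of the same kind.

Our questions also arise in the study of noise sensitivity. Suppose there is one state per layer and each reward takes two equally likely values. The efficient variance is then the level-one Fourier weight of a halfspace. By Gotsman and Linial (1994), the gain at a balanced threshold is at most 2. Our example shows that this fails for Markov chains. Its mechanism, independent signs attached to the extrema of a random walk, comes from Warren's (1999) noise of splitting. Our lower bounds adapt Burkholder's (1981) method of biconvex functions, and use the two-point notion of local risk of Cai and Low (2015).

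Earlier work thus gives either a formula for the efficient variance or a hard instance. To our knowledge, it does not bound how *easy* an instance can be. We (1) show that a central value of the CDF can be arbitrarily easier than Monte Carlo suggests, and (2) prove that the CDF as a whole never is.

## 3 Preliminaries

### 3.1 Problem Setting

We consider layered MDPs $\mathcal M$, the setting of the Cramér–Rao bound of Huang et al. (2022). States and actions are finite, and each state belongs to one of the layers $1,\dots,H+1$. The first and last layers are single states, so a random start costs one extra layer. Given $(S_h,A_h)$, the bounded reward $R_h$ and the next state $S_{h+1}$ are independent, with unknown laws. The return is $Z=\sum_hR_h$, with any discounting absorbed into the rewards.

The target policy $\pi$ is deterministic. The data are $n$ independent episodes of a Markov policy $\beta$. An *instance* is a triple $(\mathcal M,\pi,\beta)$. We write $\mathbb P,\mathbb E$ under $\pi$ and $\mathbb P_\beta,\mathbb E_\beta$ under $\beta$. Let
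$$f_t=\mathbf 1\{Z\le t\},\qquad F(t)=\mathbb Ef_t,\qquad \delta=1-\max_z\mathbb P(Z=z).$$
Then $F(t)(1-F(t))\le\delta$ for all $t$, and $\delta=1$ when $F$ is continuous.

Let $w_h=\prod_{k\le h}\pi(A_k|S_k)/\beta(A_k|S_k)$, and let $\bar w$ be the largest value of $w_H$. For a state $s$ in layer $h\le H$ that $\pi$ can reach, the marginal weight is
$$\omega(s)=\frac{\mathbb P(S_h=s)}{\mathbb P_\beta(S_h=s,\,A_h=\pi(s))}.$$
We assume it is finite, and write $\omega_{\min}$ for its least value.

An instance has *Markov weights* if $w_h=\omega(S_h)$ almost surely under $\mathbb P$, for every $h$. In that case $1\le\omega\le\bar w$, and marginalizing the weights changes nothing. On-policy instances have Markov weights with $\bar w=1$.

### 3.2 Variance Decompositions

We split each step into a half-step that draws the reward and a half-step that draws the next state. With $N=2H$, define $E_j=(X_{j-1},Y_j,X_j)$ for $1\le j\le N$ by
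$$E_{2h-1}=(S_h,R_h,S_h),\qquad E_{2h}=(S_h,0,S_{h+1}).$$
Then $Z=\sum_jY_j$. Given $X_j$, the half-steps up to $j$ are independent of the later ones. Let $\mathcal F_j=\sigma(E_1,\dots,E_j)$. For a bounded, possibly vector-valued function $f$ of the episode, put
$$M_j(f)=\mathbb E[f|\mathcal F_j]-\mathbb E[f|\mathcal F_{j-1}],\qquad \Delta_j(f)=\mathbb E[f|E_j]-\mathbb E[f|X_{j-1}].$$
The Markov property gives $\Delta_j(f)=\mathbb E[M_j(f)|E_j]$. Hence
$$W(f):=\sum_j\mathbb E|\Delta_j(f)|^2\ \le\ \sum_j\mathbb E|M_j(f)|^2=\operatorname{Var}(f).\tag{1}$$

With an exact model, the DR estimator has variance $V_{\rm DR}(t)/n$, where
$$V_{\rm DR}(t)=\sum_j\mathbb E\big[w_{\lceil j/2\rceil}M_j(f_t)^2\big]\ \le\ \bar w\,F(t)(1-F(t)).\tag{2}$$
Any other fixed model gives at least this variance (Huang et al., 2022, Lemma 6.1). This covers IS for the CDF and for its complement, which correspond to the constant models 0 and 1. Their Theorem 6.1 identifies $V_{\rm DR}$ as a Cramér–Rao bound.

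### 3.3 Risk Functionals

A risk functional $\rho$ is $L$-Lipschitz if $|\rho(F)-\rho(F')|\le L\|F-F'\|_\infty$ for all $F,F'$ (Huang et al., 2021). We use two 1-Lipschitz examples. One is the shortfall probability $F(t)$. The other is $\int\phi\,dF$ for a smooth $\phi$ with $\int|\phi'|\le1$.

## 4 Model-Based CDF Estimation

### 4.1 Estimator and Variance

The direct method $\widehat F_{\rm DM}$ fits each reward and transition law by empirical frequencies, with an arbitrary default at unvisited pairs. It outputs the return CDF of $\pi$ in the fitted MDP. Define
$$V_*(t)=\sum_j\mathbb E\big[\omega(X_{j-1})\,\Delta_j(f_t)^2\big].\tag{3}$$

**Lemma 4.1.** *The per-episode Cramér–Rao bound for $F(t)$ in the MDP model is $V_*(t)$. If the rewards are finitely supported, then $\sqrt n(\widehat F_{\rm DM}-F)$ converges, in law and in all moments, to a centered Gaussian process with covariance $\sum_j\mathbb E[\omega(X_{j-1})\Delta_j(f_t)\Delta_j(f_{t'})]$. If also $\beta=\pi$, then $\widehat F_{\rm DM}$ is unbiased for every $n$.*

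Formulas (2) and (3) differ in two ways. The weights are marginalized, and $M_j$ is replaced by $\Delta_j$. For the mean, the second change has no effect, because $M_j(Z)$ is already a function of $E_j$. So under Markov weights, DR with an exact model is efficient for the mean.

### 4.2 Improving on the Doubly Robust Estimator

For the CDF, the second change alone can remove almost all of the variance.

**Theorem 4.1.** *For every odd $H\ge5$ and every $\bar w\ge1$, there is an instance with two actions, finitely supported rewards in $[0,1]$, Markov weights with maximum $\bar w$, and $\mathbb E_\beta[w_H^2]=\bar w$, for which the following hold.*

*(a) At a point $t_0$ with $F(t_0)=1/2$,*
$$V_{\rm DR}(t_0)=\frac{\bar w}4,\qquad V_*(t_0)\le\frac{80\,\bar w}{H}.$$

*(b) Uniformly over thresholds,*
$$\sup_tV_*(t)\le\frac12+\frac{80\,\bar w}H,\qquad \lim_{n\to\infty}\sqrt n\;\mathbb E_\beta\|\widehat F_{\rm DM}-F\|_\infty\le2+18\sqrt{\bar w/H}.$$

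The rewards in the construction have fair random signs, and the logarithm of their magnitude follows a random walk. Whether $Z$ exceeds its median is decided by the sign drawn at the maximum of the walk. DR extracts that one sign from each episode. But each other sign could have been decisive had it been joined to a different past and future, and the direct method averages over all of them.

Part (a) with $\bar w=1$ gives an unbiased estimator whose variance is asymptotically at most $320/H$ times $V_{\rm DR}(t_0)/n$. The bound of Huang et al. (2022) therefore belongs to their enlarged model, and does not hold in the MDP model. This is so even though, in our example, the state and the accumulated reward determine the whole history, as their proof requires.

Part (b) is strongest when $H\ge\bar w$. The sup-norm errors of IS and DR are then at least of order $\sqrt{\bar w/n}$, by part (a) and the central limit theorem. The error of the direct method is asymptotically at most $20/\sqrt n$, although only a fraction $1/\bar w$ of the episodes follow the target policy.

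## 5 Lower Bounds for CDF Estimation

One might now hope for an MDP in which every threshold is as easy as $t_0$. We show that there is none. The theorems below do not assume Markov weights, finitely supported rewards, or any mixing condition.

### 5.1 Cramér–Rao Lower Bounds

**Theorem 5.1.** *Every instance satisfies*
$$\int V_*(t)\,dt\ \ge\ \frac{\omega_{\min}}9\int F(t)(1-F(t))\,dt.$$
*The constant $1/9$ cannot be replaced by any number above $1/2$.*

On-policy, the integral on the right is $n$ times the mean integrated squared error of the empirical CDF. So in squared Cramér distance, the largest possible gain from the Markov property lies between 2 and 9.

A returns distribution spread over many scales can have an integral dominated by its far tails, so Theorem 5.1 does not settle the sup norm. For that we prove a converse to (1).

**Proposition 5.1.** *There is a universal constant $c_0\in(0,1)$ with the following property. For every $\mathcal M$ and $\pi$, some smooth $\phi$ with $\int|\phi'|\le1$ satisfies $W(\phi(Z))\ge c_0\delta$.*

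Both proofs attach two laws to each state: that of the past reward and that of the future reward. When paths merge, their pasts are averaged. When a path splits, its future is an average of the possible futures. We construct a potential that is convex in the past and concave in the future, up to a quadratic term whose increments sum to $W$. The change in this potential over an episode depends only on $F$.

The smallest weight may occur at a state that is rarely visited, and such states can be ignored. Call $\kappa>0$ *admissible* if $\mathbb P(\min_h\omega(S_h)<\kappa)\le c_0\delta$. The value $\omega_{\min}$ is always admissible.

**Theorem 5.2.** *For every instance and every admissible $\kappa$,*
$$\sup_tV_*(t)\ \ge\ \tfrac34c_0\,\kappa\,\delta.$$

Under Markov weights we may take $\kappa=1$. Combining this with (2) and Theorem 4.1 determines how far DR can be improved.

**Corollary 5.1.** *Over instances with Markov weights at most $\bar w$ and $\delta>0$, the supremum of $\ \sup_tV_{\rm DR}(t)\big/\sup_tV_*(t)\ $ is $\Theta(\bar w)$, with universal constants.*

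### 5.2 Finite Sample Lower Bound

A Cramér–Rao bound may become relevant only at sample sizes that depend on the MDP. The next bound holds for all $n$, and it allows biased estimators.

**Theorem 5.3.** *There is a universal $c>0$ such that the following holds. For every instance, every admissible $\kappa$ and every $n\ge1$, there is an MDP $\mathcal M'$ with the same reward and transition supports as $\mathcal M$ such that*
$$\inf_{\widehat F}\ \max_{\mathcal N\in\{\mathcal M,\mathcal M'\}}\mathbb E_{\mathcal N,\beta}\|\widehat F-F_{\mathcal N}\|_\infty\ \ge\ c\min\Big\{\delta,\sqrt{\kappa\delta/n}\Big\}.$$
*If $\beta=\pi$, the empirical CDF has expected error at most $16\min\{\delta,\sqrt{\delta/n}\}$ on both MDPs.*

On-policy, the local difficulty of every MDP is thus determined, up to constants, by the largest atom of its return. Under Markov weights, no instance is easier than its on-policy version by more than a constant. Theorem 4.1(b) reaches this limit.

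The theorem also limits what any choice of behavior policy can achieve. The definition of $\omega$ gives $\mathbb P(\omega(S_h)<\kappa)\le\kappa$ for each $h$. Hence $\kappa=c_0\delta/H$ is admissible, and the error is at least of order $\delta/\sqrt{Hn}$ for every $\beta$.

## 6 Risk Estimation

Huang et al. (2022) ask whether guarantees can be tightened for individual risks. Theorem 4.1(a) shows that the gain can be unbounded. The risk $F(t_0)$ is 1-Lipschitz and involves no rare event, yet its variance can be divided by $\Omega(H)$. However, such a gain is never available for all risks on the same MDP, even with a separate estimator for each.

**Corollary 6.1.** *For every $\mathcal M$ and $\pi$ there is a 1-Lipschitz risk functional $\rho$, not depending on $n$ or $\beta$, such that in the setting of Theorem 5.3,*
$$\inf_{\widehat\rho}\ \max_{\mathcal N\in\{\mathcal M,\mathcal M'\}}\mathbb E_{\mathcal N,\beta}|\widehat\rho-\rho(F_{\mathcal N})|\ \ge\ c\min\Big\{\delta,\sqrt{\kappa\delta/n}\Big\}.$$

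## 7 Discussion

Where marginalizing the weights changes nothing, the Markov property is worth nothing for the mean. For the CDF it can be worth a factor of order $H$ in variance at the median. For the largest variance over thresholds it is worth at most a factor of order $\bar w$, and this order is attained.

Several questions remain. We do not know whether $H$ is the largest possible order of the gain at the median. The best constant in Theorem 5.1 is open, and the value of $c_0$ given by our proof is very small. Finally, our lower bounds concern deterministic targets and layers that share no parameters. A known stochastic target needs a different statement, since in a deterministic environment its return is random while its efficient variance is zero.

## Appendix A. Proofs for Model-Based CDF Estimation (Section 4)

### A.1 Bias and Variance (Proof of Lemma 4.1)

Multiply the law of $E_j$ given $X_{j-1}$ by $1+\lambda g_j(E_j)$, where $g_j$ is bounded and $\mathbb E[g_j|X_{j-1}]=0$. Rewards and transitions are changed separately, so for small $\lambda$ the result is an MDP in our class. At $\lambda=0$, the derivative of $F(t)$ and the Fisher information of one behavior episode are, respectively,
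$$\sum_j\mathbb E[g_j\Delta_j(f_t)]\qquad\text{and}\qquad\sum_j\mathbb E[g_j^2/\omega(X_{j-1})].$$
The laws at other state-action pairs do not affect $F$, and their scores are orthogonal to these. By Cauchy–Schwarz, the largest ratio of squared derivative to information is $V_*(t)$. It is attained at $g_j=\omega(X_{j-1})\Delta_j(f_t)$.

With finite supports, $F$ is a finite vector of polynomials in the unknown probabilities. The fitted laws are asymptotically independent multinomial frequencies, with sample sizes $n\mathbb P_\beta(S_h=s,A_h=\pi(s))$. The delta method gives the stated limit. The errors of the frequencies, scaled by $\sqrt n$, have bounded moments of every order. A relevant pair is unvisited only with exponentially small probability. Hence the moments converge too.

Now let $\beta=\pi$ and fix a path. Its fitted probability is a product of $N$ empirical frequencies. The product of the first $j$ factors depends only on the first $j$ half-steps of the episodes. If it is nonzero, some episode has reached the path's current state. The next factor then has the true probability as its conditional mean. By induction, the full product is unbiased. Summing over paths proves the claim. ∎

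### A.2 The Construction (Proof of Theorem 4.1)

Let $T=H-3$ and $K=\lceil\bar w^2\rceil$. Steps 1 and 2 pay no reward.

- Step 1 leads to a uniformly random state $b\in\{1,\dots,K\}$.
- At step 2, the target action enters *branch* $b$, and $\beta$ takes it with probability $1/\bar w$. The other action enters a separate line of zero-reward states for each $b$. Everywhere else $\beta=\pi$.
- At step $i+3$, for $0\le i\le T$, the state in branch $b$ is $(b,U_i,i)$. Here $U$ is a simple random walk conditioned on $U_0=U_T=0$, which is a Markov chain.

Number the triples $(b,x,i)$ in lexicographic order by $\ell=1,\dots,\ell_{\max}$. The reward at triple number $\ell$ is $\frac12+\frac12\xi_i3^{\ell-\ell_{\max}}$, where the $\xi_i$ are independent fair signs. Under $\mathbb P$, both $w_h$ and $\omega(S_h)$ equal 1 at step 1 and $\bar w$ afterwards. So the weights are Markov and $\mathbb E_\beta[w_H^2]=\bar w$.

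Let $t_0=(T+1)/2$, and let $I$ be the last time at which $U$ is maximal. The largest number $\ell$ along the episode occurs at time $I$. Since $\sum_{k<\ell}3^k<3^\ell/2$,
$$\operatorname{sign}(Z-t_0)=\xi_I,\qquad 3^\ell<4\cdot3^{\ell_{\max}}|Z-t_0|<3^{\ell+1}.\tag{4}$$

**Part (a).** By (4), $f_{t_0}=(1-\xi_I)/2$, which has mean $1/2$ in every branch. Hence $M_1(f_{t_0})=M_2(f_{t_0})=0$ and $V_{\rm DR}(t_0)=\bar w/4$.

By symmetry of the signs, $\Delta_j(f_{t_0})=0$ unless half-step $j$ draws some $\xi_i$. In that case it equals $-\frac12\xi_i\,\mathbb P(I=i|U_i)$. Thus $V_*(t_0)=\bar w\sigma^2$, where
$$\sigma^2=\frac14\sum_{i=0}^T\mathbb E\big[\mathbb P(I=i|U_i)^2\big].$$
If $U_i<0$ then $I\ne i$. Given $U_i=x\ge0$, the two parts of the walk are independent and uniformly distributed among paths with their endpoints. By the ballot theorem, a uniform path of length $i$ from 0 to $x$ never exceeds $x$ with probability $2(x+1)/(i+x+2)$. Applying this to both parts,
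$$\mathbb P(I=i|U_i)\le\frac{4(|U_i|+1)^2}{(i+2)(T-i+2)}.$$
Let $k=\min(i,T-i)$. The variable $U_i$ is distributed as a sum of $k$ signs drawn without replacement from a balanced urn. Drawing with replacement can only increase the mean of a convex function of the sum (Hoeffding, 1963, Theorem 4). So $\mathbb EU_i^4\le3k^2$, and
$$\mathbb E(|U_i|+1)^4\le(3^{1/4}\sqrt k+1)^4\le(\sqrt3+\tfrac12)^2(k+2)^2\le5(k+2)^2.$$
Also $(i+2)(T-i+2)\ge(k+2)(T+4)/2$. Therefore
$$\sigma^2\le\frac{80(T+1)}{(T+4)^2}\le\frac{80}H.$$

**Part (b).** Split the covariance in Lemma 4.1 by branch. The limit process is then
$$G=G_0+\sqrt{\bar w/K}\,\sum_{b=1}^KG_b,$$
with independent centered Gaussian terms. Here $G_0$ comes from step 1, and $G_b$ is the on-policy limit process of branch $b$ alone. In particular, $\operatorname{Var}G_b(t_0)=\sigma^2$ for $b\ge1$.

Apply (1) to linear combinations of the $f_t$. It shows that the covariance of each $G_b$, including $G_0$, is dominated in the semidefinite order by that of a Brownian bridge $\mathbb B$ evaluated along a CDF. So $\operatorname{Var}G_b(t)\le1/4$. Moreover, adding an independent centered Gaussian vector to $G_b$ produces that bridge. Jensen's inequality and the bound $\Pr(\|\mathbb B\|_\infty>x)\le2e^{-2x^2}$ give $\mathbb E\|G_b\|_\infty^4\le1$.

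By (4), the values of $|Z-t_0|$ in different branches lie in disjoint intervals, increasing in $b$. Fix $t$. In a branch whose interval lies below $|t-t_0|$, the function $f_t$ is constant, so $G_b(t)=0$. In a branch whose interval lies above it, $f_t=f_{t_0}$, so $G_b(t)=G_b(t_0)$. At most one branch remains. This gives
$$V_*(t)\le\frac14+\frac{\bar w}{4K}+\bar w\sigma^2\le\frac12+\frac{80\bar w}H,$$
and also
$$\Big\|\sum_{b\ge1}G_b\Big\|_\infty\le\max_{b\ge1}\|G_b\|_\infty+\max_{k\ge1}\Big|\sum_{b\ge k}G_b(t_0)\Big|.$$
The first maximum has mean at most $K^{1/4}$. By Doob's inequality, the second has mean at most $2\sigma\sqrt K$. Hence
$$\mathbb E\|G\|_\infty\le1+\sqrt{\bar w}\,K^{-1/4}+2\sigma\sqrt{\bar w}\le2+18\sqrt{\bar w/H}.\qquad∎$$

## Appendix B. Proofs for the Lower Bounds (Sections 5 and 6)

All the bounds are trivial when $\delta=0$, so we assume $\delta>0$.

### B.1 A Convexity Principle

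Let $\nu$ be a probability measure on $\mathbb R$. Regard $\mathcal H=L^2(\nu;\mathbb C)$ as a real Hilbert space, with $\langle a,u\rangle=\operatorname{Re}\int a\bar u\,d\nu$. Let $e_z(\theta)=e^{i\theta z}$, and let $\mathcal K$ be the closed convex hull of $\{e_z:z\in\mathbb R\}$. Call a function of $(a,u)$ *invariant* if it is unchanged by $(a,u)\mapsto(e_za,e_zu)$ for every $z$. The next lemma allows rewards of either sign.

**Lemma B.1.** *Let $\Lambda:\mathcal H^2\to\mathbb R^2$ be an invariant bounded bilinear map, and let $Q=|\Lambda|^2$. Let $\Psi:\mathcal K^2\to\mathbb R$ be bounded, continuous and invariant. Suppose that $Q+\Psi$ is convex in $a$ and $Q-\Psi$ is convex in $u$. Then $f=\Lambda(e_Z,e_0)$ satisfies*
$$2W(f)\ \ge\ \Psi(\mathbb Ee_Z,e_0)-\Psi(e_0,\mathbb Ee_{-Z}).$$

*Proof.* Define the $\mathcal K$-valued variables
$$a_j=\mathbb E[e_{Y_1+\dots+Y_j}|X_j],\qquad u_j=\mathbb E[e_{-(Y_{j+1}+\dots+Y_N)}|X_j].$$
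The Markov property gives
$$\mathbb E[e_{Y_j}a_{j-1}|X_j]=a_j,\qquad\mathbb E[e_{-Y_j}u_j|X_{j-1}]=u_{j-1}.\tag{5}$$
By invariance, $\Lambda(e_x,e_{-y})=\Lambda(e_{x+y},e_0)$. Conditional independence of past and future therefore gives
$$\mathbb E[f|X_j]=\Lambda(a_j,u_j),\qquad\mathbb E[f|E_j]=\Lambda(e_{Y_j}a_{j-1},u_j).$$

Let $Q_j,\Psi_j$ be the expectations of $Q,\Psi$ at $(a_j,u_j)$. Let $Q_j^+,\Psi_j^+$ be their expectations at $(e_{Y_j}a_{j-1},u_j)$, or equivalently at $(a_{j-1},e_{-Y_j}u_j)$. Then $\mathbb E|\Delta_j(f)|^2=Q_j^+-Q_{j-1}$. By (5) and Jensen's inequality,
$$Q_j+\Psi_j\le Q_j^++\Psi_j^+,\qquad Q_{j-1}-\Psi_{j-1}\le Q_j^+-\Psi_j^+.$$
Add these inequalities and sum over $j$. Since $X_0$ and $X_N$ are deterministic, $Q_0=Q_N=|\mathbb Ef|^2$. Hence
$$\Psi_N-\Psi_0\le\sum_j(2Q_j^+-Q_j-Q_{j-1})=2W(f).$$
Finally, $(a_N,u_N)=(\mathbb Ee_Z,e_0)$ and $(a_0,u_0)=(e_0,\mathbb Ee_{-Z})$. ∎

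### B.2 Integrated Variance (Proof of Theorem 5.1)

**One frequency.** Fix $\theta\ne0$ and let $\nu$ be the point mass at $\theta$. Then $\mathcal H=\mathbb C$ and $\mathcal K$ is the unit disc. Take $\Lambda(a,u)=a\bar u$. For $x,y\ge0$ define
$$B(x,y)=\tfrac16\big[(y-x)_+^4-y^4+4xy^3\big].$$
Expanding $(x-y)^4$ shows that $B(x,y)+B(y,x)=x^2y^2$. The derivative $\partial_xB=\frac23[y^3-(y-x)_+^3]$ is nonnegative and nondecreasing in $x$. So $a\mapsto B(|a|,y)$ is convex.

Put $\Psi(a,u)=B(|a|,|u|)-B(|u|,|a|)$. Then $Q+\Psi=2B(|a|,|u|)$ and $Q-\Psi=2B(|u|,|a|)$, so Lemma B.1 applies. With $r=r(\theta)=|\mathbb Ee^{i\theta Z}|$, it gives
$$W(e^{i\theta Z})\ge B(r,1)-B(1,r)=\tfrac13r^2(1-r)(3-r)\ge\tfrac13r^2(1-r^2).\tag{6}$$

**Integrating over frequencies.** As functions of $t$, both $\Delta_j(f_t)$ and $f_t-F(t)$ are differences of CDFs of bounded variables. Integration by parts and Plancherel's theorem give
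$$2\pi\!\int W(f_t)\,dt=\int\frac{W(e^{i\theta Z})}{\theta^2}\,d\theta,\qquad 2\pi\!\int F(1-F)\,dt=\int\frac{1-r(\theta)^2}{\theta^2}\,d\theta=:\mathcal I<\infty.$$
A change of variable gives $\int(1-r(2\theta)^2)\theta^{-2}d\theta=2\mathcal I$. Subtracting,
$$\mathcal I=\int\frac{r(\theta)^2-r(2\theta)^2}{\theta^2}\,d\theta.$$
Choose $\alpha$ with $\mathbb E\cos(\theta Z-\alpha)=r$. Then $r(2\theta)\ge\mathbb E\cos(2\theta Z-2\alpha)\ge2r^2-1$, and so
$$r^2-r(2\theta)^2\le r^2-(2r^2-1)_+^2\le3r^2(1-r^2).$$
The last step is immediate for $r^2\le1/2$. For $r^2\ge1/2$, the middle expression equals $(1-r^2)(4r^2-1)$, and $4r^2-1\le3r^2$.

By (6), $\mathcal I\le9\int W(e^{i\theta Z})\theta^{-2}d\theta$. The bound follows because $V_*(t)\ge\omega_{\min}W(f_t)$.

**The constant.** Take $\beta=\pi$, one state per layer, and Bernoulli$(1/2)$ rewards. Then $V_*(t)=\frac H4\Pr(\mathrm{Bin}(H-1,\frac12)=\lfloor t\rfloor)^2$. As $H\to\infty$, with $Z'$ an independent copy of $Z$,
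$$\int V_*=\frac H{4^{H}}\binom{2H-2}{H-1}\sim\frac14\sqrt{\frac H\pi},\qquad\int F(1-F)=\frac12\mathbb E|Z-Z'|\sim\frac12\sqrt{\frac H\pi}.\qquad∎$$

### B.3 A Hard Test Function (Proof of Proposition 5.1)

Let $\nu$ have density $1-|\theta|$ on $[-1,1]$, and let $J$ be multiplication by $i\theta$. Then $J^*=-J$, $\|J\|\le1$, $\frac d{dz}e_z=Je_z$ and $\|Je_z\|^2=1/6$. Also
$$\psi(z):=\langle e_z,e_0\rangle=\Big(\frac{\sin(z/2)}{z/2}\Big)^2.$$
Take $\Lambda(a,u)=(\langle a,u\rangle,\langle Ja,u\rangle)$, so that $\Lambda(e_z,e_0)=(\psi(z),\psi'(z))$. With $\eta=10^{-5}$, define
$$\Gamma(a)=\sup_m\langle a,e_m\rangle,\qquad\Theta(a)=\tfrac14\|a\|^2-\Gamma(a)+\tfrac34,$$
$$\Psi(a,u)=\big(\langle a,u\rangle-1+\eta\big)_+^3\,\big(\Theta(a)-\Theta(u)\big).$$
The function $\Gamma$ is 1-Lipschitz and is unchanged by multiplication by $e_z$. So $\Psi$ is continuous and invariant. On $\mathcal K$ we have $0\le\Gamma(a)\le\|a\|\le1$, and therefore
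$$\Theta(e_0)=0,\qquad1\ge\Theta\ge\tfrac14(1-\Gamma)(3-\Gamma)\ge\tfrac12(1-\Gamma)\ge0.\tag{7}$$

**Step 1: $\Gamma$ is smooth where it is close to 1.** Let $a\in\mathcal K$ have $\Gamma(a)>1-2\eta$, and let $A=\{m:\langle a,e_m\rangle>1-2\eta\}$. Each $m\in A$ satisfies $\|a-e_m\|<2\sqrt\eta$. So for $m,m'\in A$ we have $\|e_m-e_{m'}\|<4\sqrt\eta$, that is, $\psi(m-m')>1-8\eta$. Since $\psi(z)\le4/z^2$, this forces $|m-m'|<3$.

The function $\psi$ decreases on $[0,3]$. Hence every $z$ between $m$ and $m'$ has $\|e_z-e_m\|<4\sqrt\eta$, and so $\|a-e_z\|<6\sqrt\eta$. It follows that
$$\frac{d^2}{dz^2}\langle a,e_z\rangle=\langle a,J^2e_z\rangle\le-\tfrac16+6\sqrt\eta\le-\tfrac18.$$
Thus $z\mapsto\langle a,e_z\rangle$ is strictly concave on the convex hull of the bounded set $A$. It has exactly one critical point $m$ in $A$, which is its global maximizer.

Let $a$ move along a segment in $\mathcal K$ with constant velocity $v$, and let dots denote derivatives. By the implicit function theorem, $m$ and $\Gamma$ are smooth wherever $\Gamma>1-2\eta$. Differentiating $\langle a,Je_m\rangle=0$ gives
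$$\dot\Gamma=\langle v,e_m\rangle,\qquad\ddot\Gamma=\frac{\langle v,Je_m\rangle^2}{-\langle a,J^2e_m\rangle}\le8\langle v,Je_m\rangle^2.\tag{8}$$

**Step 2: convexity.** Fix $u\in\mathcal K$. Write $(p,q)=\Lambda(a,u)$ and $\chi=(p-1+\eta)_+\in[0,\eta]$. Because $u\in\mathcal K$, we have $\Gamma(a)\ge p$. So $\Theta(a)$ is smooth along the segment where $p>1-2\eta$, while $\Psi=0$ where $p\le1-\eta$. Hence $\Psi$ is twice continuously differentiable along the segment, and $\ddot\Psi=0$ where $\chi=0$.

Where $\chi>0$, both $\|a-u\|^2$ and $\|a-e_m\|^2$ are at most $2\eta$. So $\|e_m-u\|^2\le8\eta$. Since $\dot q=-\langle v,Ju\rangle$, (8) gives $\ddot\Gamma\le16\dot q^2+128\eta\|v\|^2$. Consequently
$$\ddot\Theta=\tfrac12\|v\|^2-\ddot\Gamma\ge\tfrac14\|v\|^2-16\dot q^2,\qquad|\dot\Theta|=|\langle v,\tfrac12a-e_m\rangle|\le\|v\|.$$
Using $|\Theta(a)-\Theta(u)|\le1$, we obtain
$$\begin{aligned}\ddot\Psi&=6\chi\dot p^2(\Theta(a)-\Theta(u))+6\chi^2\dot p\,\dot\Theta+\chi^3\ddot\Theta\\&\ge-6\chi\dot p^2-6\chi^2|\dot p|\,\|v\|+\tfrac14\chi^3\|v\|^2-16\chi^3\dot q^2\\&\ge-42\chi\dot p^2-16\chi^3\dot q^2.\end{aligned}$$
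The last line uses $6\chi^2|\dot p|\|v\|\le36\chi\dot p^2+\frac14\chi^3\|v\|^2$.

Since $\ddot Q=2\dot p^2+2\dot q^2$ and $\chi\le\eta$, the function $Q+\Psi$ is convex in $a$. Exchanging $a$ and $u$ preserves $Q$ and negates $\Psi$. So $Q-\Psi$ is convex in $u$, and Lemma B.1 applies.

**Step 3: choice of scale.** The function $s\mapsto\Gamma(\mathbb Ee_{Z/s})$ is continuous on $(0,\infty)$ and tends to 1 as $s\to\infty$. As $s\to0$, with $Z'$ an independent copy of $Z$,
$$\Gamma(\mathbb Ee_{Z/s})^2\le\|\mathbb Ee_{Z/s}\|^2=\mathbb E\,\psi\big((Z-Z')/s\big)\longrightarrow\Pr(Z=Z')\le1-\delta.$$
Since $\sqrt{1-\delta}<1-\eta\delta/2$, some $s$ has $\Gamma(\mathbb Ee_{Z/s})=1-\eta\delta/2$. Let $m$ be the corresponding maximizer from Step 1, and put $\tilde Z=Z/s-m$. This is the return after dividing all rewards by $s$ and subtracting $m$ from the first.

The vector $a=\mathbb Ee_{\tilde Z}$ satisfies $\langle a,e_0\rangle=\Gamma(a)=1-\eta\delta/2$. By (7),
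$$\Psi(a,e_0)\ge(\eta/2)^3\cdot\eta\delta/4,\qquad\Psi(e_0,\mathbb Ee_{-\tilde Z})\le0.$$
Lemma B.1 now gives
$$W(\psi(\tilde Z))+W(\psi'(\tilde Z))\ge\eta^4\delta/64.$$
Both $\psi'$ and $\psi''$ are $O(z^{-2})$ at infinity, so $C_\psi=\max\{\int|\psi'|,\int|\psi''|\}$ is finite. One of the functions $\psi(z/s-m)/C_\psi$ and $\psi'(z/s-m)/C_\psi$ therefore proves the proposition, with $c_0=\eta^4/(128C_\psi^2)$. ∎

### B.4 Maximal Variance (Proof of Theorem 5.2)

From now on, let $\phi$ be as in Proposition 5.1. Write $f=\phi(Z)$, $\Delta_j=\Delta_j(f)$ and $W=W(f)$. Choose $z^*$ with $\mathbb P(Z\ne z^*)=\delta$. The values of $f$ lie in an interval of length 1, so $|\Delta_j|\le1$ and
$$c_0\delta\le W\le\operatorname{Var}(f)\le\mathbb E(f-\phi(z^*))^2\le\delta.\tag{9}$$

Let $\mathcal B_0,\dots,\mathcal B_{N-1}$ be sets of states. Let $\tau$ be the first $j$ with $X_j\in\mathcal B_j$, or $\infty$ if there is none. Since $\Delta_j=\mathbb E[M_j(f)|E_j]$,
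$$\sum_j\mathbb E\big[\mathbf 1\{X_{j-1}\in\mathcal B_{j-1}\}\Delta_j^2\big]\le\mathbb E\sum_{j>\tau}M_j(f)^2=\mathbb E\big[\mathbf 1\{\tau<\infty\}\operatorname{Var}(f|\mathcal F_\tau)\big]\le\tfrac14\mathbb P(\tau<\infty).\tag{10}$$
Taking $\mathcal B_j=\{\omega<\kappa\}$ and using admissibility gives
$$\sum_j\mathbb E[\omega(X_{j-1})\Delta_j^2]\ge\kappa\big(W-\tfrac14c_0\delta\big)\ge\tfrac34c_0\kappa\delta.$$
Finally, $\Delta_j=-\int\phi'(t)\Delta_j(f_t)\,dt$ and $\int|\phi'|\le1$. By Minkowski's inequality, the left side is at most $\sup_tV_*(t)$. ∎

### B.5 Finite Sample Bound (Proof of Theorem 5.3 and Corollary 6.1)

**A direction of perturbation.** Let $v_j(x)=\mathbb E[\sum_{k>j}\Delta_k^2\,|\,X_j=x]$. The process $v_j(X_j)$ is a nonnegative supermartingale started at $W$. It therefore exceeds 1 with probability at most $W$. Put
$$\mathcal B_j=\{v_j>1\}\cup\{\omega<\kappa\},\qquad g_j=\mathbf 1\{X_{j-1}\notin\mathcal B_{j-1}\}\,\Delta_j.$$
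These sets are hit with probability at most $W+c_0\delta\le2W$. By (9) and (10),
$$W':=\sum_j\mathbb Eg_j^2=\sum_j\mathbb E[fg_j]\in[c_0\delta/2,\ \delta].$$
Moreover, for every $j$,
$$\mathbb E\Big[\sum_{k>j}g_k^2\,\Big|\,\mathcal F_j\Big]\le1.\tag{11}$$
Indeed, the terms vanish up to the first time $k\ge j$ with $X_k\notin\mathcal B_k$. The remaining terms have conditional mean at most $v_k(X_k)\le1$.

**The alternative MDP.** Let $\lambda=\frac{c_0}{16}\min\{1,\sqrt{\kappa/(n\delta)}\}$. Define $\mathcal M'$ by multiplying the law of $E_j$ given $X_{j-1}$ by $1+\lambda g_j$, and leave all other state-action pairs unchanged. This is an MDP with the same supports as $\mathcal M$. Under $\pi$, its likelihood ratio process is $L_j=\prod_{k\le j}(1+\lambda g_k)$. Write
$$L_N-1=\lambda\sum_jg_j+\Xi,\qquad\Xi=\lambda\sum_j(L_{j-1}-1)g_j.$$
Let $L_j^*=\max_{k\le j}(L_k-1)^2$, so that $L_0^*=0$. We use, in turn, orthogonality of martingale differences, summation by parts, (11) and Doob's inequality:
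$$\frac{\mathbb E\,\Xi^2}{\lambda^2}\le\sum_j\mathbb E[L^*_{j-1}g_j^2]=\sum_k\mathbb E\Big[(L_k^*-L_{k-1}^*)\sum_{j>k}g_j^2\Big]\le\mathbb EL_N^*\le4\|L_N-1\|_2^2.$$
Thus $\|L_N-1\|_2\le\lambda\sqrt\delta+2\lambda\|L_N-1\|_2$. Since $\lambda\le1/4$,
$$\|L_N-1\|_2\le2\lambda\sqrt\delta,\qquad\|\Xi\|_2\le4\lambda^2\sqrt\delta.\tag{12}$$

Let $\rho(F)=\int\phi\,dF$. Using $\mathbb E\,\Xi=0$, (9), (12) and $\lambda\le c_0/16$, we get
$$\rho(F_{\mathcal M'})-\rho(F_{\mathcal M})=\lambda W'+\mathbb E[\Xi(f-\mathbb Ef)]\ge\tfrac12c_0\lambda\delta-4\lambda^2\delta\ge\tfrac14c_0\lambda\delta.\tag{13}$$

**The two MDPs are hard to distinguish.** For $x\ge-1/2$ we have $-\log(1+x)\le-x+x^2$. By the chain rule, the KL divergence of the data law under $\mathcal M$ from that under $\mathcal M'$ is
$$n\sum_j\mathbb E\Big[\frac{-\log(1+\lambda g_j)}{\omega(X_{j-1})}\Big]\le\frac{n\lambda^2W'}\kappa\le\frac12.$$
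By Pinsker's inequality, the total variation distance is at most $1/2$. The two expected errors of any $\widehat\rho$ therefore sum to at least half the gap in (13). This proves Corollary 6.1 with $c=c_0^2/256$. Since $\rho$ is 1-Lipschitz, (13) also bounds $\|F_{\mathcal M'}-F_{\mathcal M}\|_\infty$ from below. The same argument then proves the lower bound in Theorem 5.3.

**The on-policy upper bound.** Let $\widehat F$ be the empirical CDF. For $t<z^*$, its error is the deviation of the frequency of $\{Z\le t\}$. For $t\ge z^*$, it is the deviation of the frequency of $\{Z>t\}$. These are two nested families of subsets of $\{Z\ne z^*\}$, an event of probability $\delta$. So $\mathbb E\|\widehat F-F\|_\infty\le2\delta$.

For each family, symmetrize and condition on the sample. The supremum becomes the maximum of a simple random walk whose length has mean at most $n\delta$. Doob's inequality then bounds the expected supremum by $4\sqrt{\delta/n}$. Hence
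$$\mathbb E\|\widehat F-F\|_\infty\le8\min\{\delta,\sqrt{\delta/n}\}.$$
Under $\mathcal M'$, (12) shows that $\{Z\ne z^*\}$ has probability at most $\delta+2\lambda\delta\le2\delta$. The same bound therefore holds there with 16 in place of 8. ∎
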